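\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\highlight}[1]{\medskip\noindent\textbf{#1}\hspace{2mm}}

\begin{document}
\title{Fewer Rounds for Nonconvex Federated Learning\\ via Predictive Coding Between Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive coding lowers the uplink cost of federated learning by sending only what the receiver cannot predict.
Its convergence analysis by Yue et al.\ assumes a prediction gain, and without this assumption the best known bounds pay either for every descent step or for a full model upload by one worker.
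In this paper, we let the workers, rather than the server, act as predictors.
They use their own stochastic gradients to decode a common trajectory from short messages and then share the upload of its last point.
For smooth nonconvex objectives in the i.i.d.\ setting, the resulting round complexity is never worse than the earlier ones, up to logarithms, and is polynomially smaller under heavy compression and low noise.
With $M$ workers and compression ratio $q$, it reaches the optimal $\tO(1+q/M)$ rounds with a number of local iterations that is linear in $q$.
We prove that this linear dependence is necessary for every protocol, and we extend the scheme to non-i.i.d.\ data.
\end{abstract}

\section{Introduction}
Federated learning trains a shared model on devices that do not release their data~\cite{mcmahan}.
These devices can often compute many gradients in the time needed to upload one model.
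Local updates and compression are the two standard responses to this imbalance, and it is natural to ask how far local computation can substitute for uplink bandwidth.

Yue, Jin, Wong, and Dai~\cite{yue} combined local updates with predictive coding and analyzed the combination for smooth nonconvex objectives and i.i.d.\ data.
Suppose that each of $M$ workers computes $\tau$ stochastic gradients of variance $\sigma^2$ and uploads $b\le d$ bits per round, where $d$ is the model dimension.
Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\epsilon$ the target gradient norm. We write
\begin{equation}\label{eq:params}
T=\frac{L\Delta}{\epsilon^2},\qquad s=\frac{\sigma}{\epsilon\sqrt{\tau}},\qquad q=\frac{d}{b}.
\end{equation}
An unbiased $b$-bit quantizer has relative variance at least $q/3$~\cite{safaryan}, so it is only favorable to earlier work to identify its variance parameter with $q$.
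With a tuned learning rate, \cite[Theorem~1]{yue} gives the first row of Table~\ref{tab:rates}.
The prediction error ratio $p$ in that row is a hypothesis, and the value available without the hypothesis is $p=1$.

The best guarantees that we know for this setting are the next two rows.
Shadowheart SGD~\cite{shadowheart} improves the noise terms but retains $T(1+q/M)$, however large $\tau$ is.
Alternatively, one worker can solve the problem alone, but it then needs about $q$ rounds to deliver the result.
The other workers cannot simply share this upload, since noise may have led them to different stationary points.
In this paper, we show that keeping the workers on one trajectory can be much cheaper than describing that trajectory to the server.
We make three contributions.
\begin{enumerate}
\item We prove the two upper bounds in the lower part of Table~\ref{tab:rates} without any assumption on prediction (Theorem~\ref{thm:main}).
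The first replaces $Tq/M$ by $q/M$.
The second also removes the cost of one round per descent step.
\item We prove a lower bound for arbitrary randomized protocols and encoders (Theorem~\ref{thm:lower}).
It shows that our bounds are optimal up to logarithms in regimes where all earlier ones are polynomially larger.
For $T\le q\le M$, $s\le1$, and $\tau,b\ge T$, the remaining gap is at most a factor $\sqrt T$, apart from logarithms. We do not close this gap.
\item We extend the scheme to non-i.i.d.\ workers with similar curvature (Theorem~\ref{thm:noniid}).
In this case the gain persists as $\epsilon\to0$.
\end{enumerate}

\begin{table}[tb]
\centering
\caption{Rounds Until the Server Holds an $\epsilon$-Stationary Point, up to Logarithms}\label{tab:rates}
\begin{tabular}{llcc}
\toprule
Method & Rounds & Case I & Case II\\ \midrule
Yue et al.~\cite{yue} & $T\big(1+\frac{qp}{M}+\frac{(1+qp)s^2}{M}+s\big)$ & $T$ & $T^2$\\[4pt]
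Shadowheart SGD~\cite{shadowheart} & $T\big(1+\frac qM+\frac{s^2}{M}+s\sqrt{q/M}\big)$ & $T$ & $T^2$\\[4pt]
One worker alone & $q+T\big(\frac1\tau+s^2\big)$ & $T$ & $T^2$\\ \midrule
Theorem~\ref{thm:main}, all workers encode & $\frac qM+T\big(1+\frac{s^2}{M}+s\sqrt{q/M}\big)$ & $T$ & $T$\\[4pt]
Theorem~\ref{thm:main}, one worker encodes & $1+\frac qM+T\big(\frac1\tau+\frac1b+s^2+s\sqrt q\big)$ & $1$ & $T^{3/2}$\\[4pt]
Theorem~\ref{thm:lower}, lower bound & $1+\frac qM+\min\{T,\,q,\,s\sqrt{qT}\}$ & $1$ & $T$\\ \bottomrule
\end{tabular}

\smallskip
Case I: $M=q=T$, $s=T^{-3/2}$. \quad Case II: $M=T$, $q=T^2$, $s=T^{-1/2}$. \quad In both, $p=1$ and $\tau,b\ge T$.
\end{table}

Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:model}--\ref{sec:analysis} give the model, the scheme, and its analysis, and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendices.

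\section{Related Work}\label{sec:related}
\subsection{Coding with Side Information}
Predictive coders for federated learning usually predict an update from past transmissions, which the server also knows~\cite{yue,edin}.
Wyner--Ziv coding~\cite{wz} permits a prediction that only the decoder knows, and Steinberg~\cite{steinberg} studied the variant in which encoder and decoder must obtain the same reconstruction.
Our coding primitive, Lemma~\ref{lem:code}, is of this type and is not new.
It is a Gaussian instance of correlated sampling with hashing~\cite{br} and of Poisson matching~\cite{la}.
Side information has been used to make quantization errors in distributed learning depend on distances between vectors instead of their norms~\cite{davies,mayekar,moniqua}.
Here it is used to reproduce an entire adaptive computation at far less than one bit per coordinate and step, while the server decodes none of the steps.
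The goal is related to replicability~\cite{ilps}, which asks for agreement without any message.

\subsection{Compression and Local Updates in Federated Learning}
The analysis in~\cite{yue} extends those of QSGD~\cite{qsgd} and FedPAQ~\cite{fedpaq}.
Later methods handle heterogeneous data through control variates or gradient differences~\cite{scallion,marina,permk}.
Their nonconvex bounds all contain a term of order at least $T$.
Shadowheart SGD is optimal among methods that use random sparsification and evaluate gradients at points computed by the server~\cite{shadowheart}.
Our scheme is outside this class.
Without compression, local updates reduce the number of rounds when the workers have similar Hessians~\cite{murata,patel}.

\subsection{Lower Bounds}
The lower bounds for identical objectives and unrestricted local computation in~\cite{woodworth,tyurin} are capped by the running time of an isolated worker.
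They therefore do not measure the cost of delivering a solution.
We use the chain functions and random embeddings of~\cite{carmon}, the rare-event oracle of~\cite{arjevani}, and the per-round progress count of~\cite{woodworth}.
The additional ingredient is a family of side paths that amplify a tiny gradient error and lead each worker to a region that only it can describe.

\section{System Model}\label{sec:model}
\subsection{Federated Learning Model}
Worker $m$ has an objective $f_m:\R^d\to\R$, and $f=\frac1M\sum_m f_m$.
All parties know the initial point $w^{(0)}$ and the problem parameters.
A query at $w$ by worker $m$ returns a fresh stochastic gradient $\tilde g_m(w)$.
As in the analysis of~\cite{yue}, the \emph{i.i.d.\ setting} means that $f_m=f$ for all $m$.
Norms are Euclidean, and $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Compression and Transmission Model}
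In each round, the server broadcasts an arbitrary message over an error-free downlink, as in~\cite{yue}.
Each worker then makes at most $\tau$ adaptive queries and uploads $b$ bits computed from its memory, where $1\le b\le d$.
Shared randomness is available, since the server can broadcast it.
A protocol \emph{succeeds in $K$ rounds} if, on every admissible instance, the server outputs after round $K$ a point $\hat w$ with
\begin{equation}\label{eq:goal}
\E\|\nabla f(\hat w)\|^2\le\epsilon^2 .
\end{equation}
The guarantee of~\cite{yue} has this form, with $\hat w$ a uniformly chosen iterate.
We count queries, bits, and rounds, but not arithmetic operations.

\section{Proposed Predictive Coding Scheme}\label{sec:scheme}
The scheme has three components: local prediction, common quantization, and a shared final upload.
They are combined in Algorithm~\ref{alg}.
We assume $T\ge1$ and set
\begin{equation}\label{eq:constants}
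N=\lfloor32T\rfloor+1,\quad r=\frac{\epsilon}{4L},\quad
\Lambda=C\log\Big(2+M+T+\frac\sigma\epsilon\Big),\quad
h=\frac{\epsilon}{8(\sqrt d+\sqrt{2\Lambda})}.
\end{equation}

\begin{algorithm}[tb]
\caption{Predictive Coding Between Workers, with $M'$ Encoders}\label{alg}
\DontPrintSemicolon
split the coordinates into $M'$ blocks whose sizes differ by at most one\;
\For{$t=0,\dots,N-1$}{
each worker $m$ forms an estimate $g_m$ of $\nabla f(w^{(t)})$\;
draw a shared uniformly random orthogonal matrix $O$\;
each worker $m\le M'$ encodes block $m$ of $Og_m$ by Lemma~\ref{lem:code}, and the server relays the message\;
each worker $m$ decodes the other blocks with $Og_m$ as its prediction and applies $O^\top$ to obtain $\hat g^{(t)}$\;
\lIf{$\|\hat g^{(t)}\|\le\epsilon/2$}{leave the loop}
$w^{(t+1)}=w^{(t)}-r\,\hat g^{(t)}/\|\hat g^{(t)}\|$\;
}
each of the $M$ workers uploads one block of the last iterate\;
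\end{algorithm}

\subsection{Design of Predictor}
We use the following classical \emph{selection rule}~\cite{ny}.
Suppose that more than half of a list of vectors lie within distance $e$ of a target.
Return a member of the list that is within $2e$ of more than half of the members.
Such a member exists, and it is within $3e$ of the target.
By Hoeffding's inequality, $O(\Lambda)$ independent estimates that are each accurate with probability at least $2/3$ satisfy the premise with probability at least $1-\exp(-\Lambda)$.

In the i.i.d.\ setting, each worker applies this rule to averages of $n$ stochastic gradients.
By Chebyshev's inequality, $O(n\Lambda)$ queries give
\begin{equation}\label{eq:local}
\|g_m-\nabla f(w)\|\le6\sigma/\sqrt n
\end{equation}
with probability at least $1-\exp(-\Lambda)$.
The estimate of one worker thus predicts that of any other, and local computation alone improves the prediction.

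\subsection{Common Quantization}
Approximate agreement is insufficient, because nonconvex dynamics can amplify a small difference exponentially.
The next lemma turns an approximate prediction into exact agreement.

\begin{Lemma}[cf.~\cite{br,la}]\label{lem:code}
Let $e\ge0$ and $h>0$.
Using shared randomness, an encoder holding $a\in\R^k$ can produce $\hat a\sim\mathcal N(a,h^2I)$ and a message of $\lceil2(e^2/h^2+\Lambda)\rceil$ bits with the following property.
For each $a'$ with $\|a'-a\|\le e$, a decoder holding $a'$ recovers $\hat a$ exactly with probability at least $1-\exp(-\Lambda)$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

The message does not depend on $a'$, so it serves all workers at once.
For $M'=1$ the encoder needs no feedback.
It can run the whole loop first and send all messages together.
The other workers then replay the loop, making their queries at the iterates as they decode them.

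\subsection{Shared Upload}
A vector in $\R^k$ of norm at most $\rho$ can be described to accuracy $\rho'$ with
\begin{equation}\label{eq:net}
\lceil k\log_2(1+2\rho/\rho')\rceil
\end{equation}
bits, by the volume bound for nets.
At the end, the coordinates are split into $M$ blocks of size at most $\lceil d/M\rceil$.
Worker $m$ describes block $m$ of the total displacement to accuracy $\epsilon/(8L\sqrt M)$.
The server assembles the blocks and projects the resulting point onto the ball of radius $Nr$ around $w^{(0)}$.

\begin{Lemma}\label{lem:descent}
Let Assumptions~\ref{as:gap} and~\ref{as:smooth} below hold.
Suppose that, with probability at least $1-1/(500T^2)$, all workers hold the same $\hat g^{(t)}$ at every step and $\|\hat g^{(t)}-\nabla f(w^{(t)})\|\le\epsilon/4$.
Then the upload takes $O(\Lambda(1+q/M))$ rounds and its output satisfies~\eqref{eq:goal}.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

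\section{Analysis of Algorithm}\label{sec:analysis}
\subsection{Assumptions}
\begin{Assumption}\label{as:gap}
The initial gap satisfies $f(w^{(0)})-\inf f\le\Delta$.
\end{Assumption}
\begin{Assumption}\label{as:smooth}
Each $\nabla f_m$ is $L$-Lipschitz.
\end{Assumption}
\begin{Assumption}\label{as:noise}
For all $m$ and $w$, $\E\tilde g_m(w)=\nabla f_m(w)$ and $\E\|\tilde g_m(w)-\nabla f_m(w)\|^2\le\sigma^2$.
Different queries use independent randomness.
\end{Assumption}
These correspond to the first three assumptions of~\cite{yue}.
We do not need its fourth assumption, on the size and symmetry of prediction residues.
Its fifth assumption, on the quantizer, is replaced by the bit budget.

\subsection{Convergence Analysis}
\begin{Theorem}\label{thm:main}
In the i.i.d.\ setting, under Assumptions~\ref{as:gap} to~\ref{as:noise} and with $T\ge1$, there is a protocol that succeeds in
\begin{equation}\label{eq:main}
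K=O\Big(\Lambda^2\Big[1+\frac qM+\min\{K_1,K_2,K_3\}\Big]\Big)
\end{equation}
rounds, where
\[
K_1=T\Big(1+\frac{s^2}{M}+s\sqrt{\frac qM}\Big),\qquad
K_2=T\Big(\frac1\tau+\frac1b+s^2+s\sqrt q\Big),\qquad
K_3=q+T\Big(\frac1\tau+s^2\Big).
\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{Remark}
The bound $K_3$ is the single-worker baseline, and $K_1$ has the order of the bound in~\cite{shadowheart} when $s^2\ge q/M$ or $q\le M$.
The new statements are $K_2$ and the remaining range of $K_1$.
Since $s\sqrt{q/M}\le1+qs^2/M$, \eqref{eq:main} is at most the bound of~\cite{yue} with $p=1$ for all parameters, up to $\Lambda^2$.
It improves on all three baselines only when training ends within fewer than $q$ rounds, so that no worker uploads a full model.
\end{Remark}

\begin{Remark}
If $b\ge T$ and $\tau\ge T+qT^2\sigma^2/\epsilon^2$, then $K_2=O(1)$.
Training then takes $\tO(1+q/M)$ rounds and $\tO(d+Mb)$ uplink bits in total.
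The dimension enters the number of local iterations only through $q$.
\end{Remark}

\begin{Remark}
We do not know an efficient implementation of Lemma~\ref{lem:code}, but there is an efficient substitute with a weaker exponent.
Round to a grid of width $\epsilon/(4\sqrt d)$ with a shared uniform dither.
Two vectors at distance $\nu\epsilon\le\epsilon$ then differ, independently across coordinates, in at most $4d\nu$ positions on average.
A Reed--Solomon syndrome of $O((d\nu+\Lambda)\log(2d))$ bits corrects these positions with probability at least $1-\exp(-\Lambda)$.
With $n\asymp1+\sigma^2/\epsilon^2+\tau(qs)^{2/3}$, the same proof gives $K_2$ with $(qs)^{2/3}$ in place of $s\sqrt q$ and an extra factor $\log(2d)$.
\end{Remark}

\subsection{Lower Bound}
With exact gradients, the workers agree for free.
One might hope that a noise level depending only on $T$ would have the same effect.
The next theorem rules this out.

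\begin{Theorem}\label{thm:lower}
Let $T\ge8$.
Every protocol that succeeds in $K$ rounds in the i.i.d.\ setting under Assumptions~\ref{as:gap} to~\ref{as:noise} has $K\ge\max\{1,q/M\}$.
Moreover, for fixed $L,\Delta,\epsilon,\sigma,M,\tau,q$ and all sufficiently large $d$,
\begin{equation}\label{eq:lower}
K\ge\frac{c\,\min\{T,\;q,\;s\sqrt{qT}\}}{\log^{C}(2qM)}.
\end{equation}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{Remark}
Let $T\le q\le M$, $s\le1$, and $\tau,b\ge T$.
Up to logarithms, the optimal number of rounds in high dimension lies between
\[
1+\min\{T,\ \sqrt T\,s\sqrt q\}\qquad\text{and}\qquad1+\min\{T,\ T\,s\sqrt q\}.
\]
The two sides agree when $qs^2\le T^{-2}$ and when $qs^2\ge T$.
Polylogarithmically many rounds require $\tau=\widetilde\Omega(qT\sigma^2/\epsilon^2)$, and $\tau\ge qT^2\sigma^2/\epsilon^2$ suffices.
The hard instance has $f_m=f$ and unbiased gradients, but its noise law depends on the worker, as Assumption~\ref{as:noise} permits.
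We do not prove~\eqref{eq:lower} for a common noise law, nor do we match the term $Ts\sqrt{q/M}$ in general.
\end{Remark}

\subsection{Non-i.i.d.\ Data}
The non-i.i.d.\ case was left open in~\cite{yue}.
Workers with very different gradients can still predict each other's gradient \emph{changes} if their curvatures are similar.

\begin{Theorem}\label{thm:noniid}
Let Assumptions~\ref{as:gap} and~\ref{as:smooth} hold with $T\ge1$, exact local gradients, and $M\ge q$.
Suppose that each $\nabla f_m-\nabla f$ is $\vartheta L$-Lipschitz, where $0<q\vartheta^2\le c$.
Then there is a protocol that succeeds in
\begin{equation}
K=O\Big(\Lambda^2\Big[q+T\Big(\frac1\tau+\frac1b+(q\vartheta^2)^{1/3}\Big)\Big]\Big)
\end{equation}
rounds, where $\max_m\|\nabla f_m(w^{(0)})\|/\epsilon$ is added inside the logarithm defining $\Lambda$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:noniid}.\end{proof}

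\begin{Remark}
The compressed methods of~\cite{marina,permk} have bounds of order at least $T$.
The local methods of~\cite{murata,patel} use about $\vartheta T$ uncompressed rounds, or $q\vartheta T$ rounds of $b$ bits.
For large $\tau$, $b$, and $T$, Theorem~\ref{thm:noniid} improves on both when $q^{-2}\ll\vartheta\ll q^{-1/2}$.
At $\vartheta=1/q$, the gain is a factor $q^{1/3}$ up to logarithms.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that predictive coding gives a worst-case gain in federated learning when the workers serve as the predictors.
Local computation then buys exact agreement on a trajectory, and the server has to receive only its last point.
Our lower bound shows that the necessary computation grows linearly with the compression ratio.
The remaining factor $\sqrt T$ and an efficient code with the rate of Lemma~\ref{lem:code} are open.

\appendices
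\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Let $\ell$ be the message length and $p_a$ the density of $\mathcal N(a,h^2I)$.
The shared randomness is a unit-intensity Poisson process of points $(z,t)\in\R^k\times\R_+$, each with an independent uniform $\ell$-bit label.
The encoder selects the point with the smallest score $t/p_a(z)$, outputs its location $\hat a$, and sends its label.
The scores form a unit-rate Poisson process with independent locations of density $p_a$.
Hence $\hat a\sim p_a$, and the smallest score $S$ is independent of $\hat a$ with mean one.

The decoder selects, among the points with the received label, the one minimizing $t/p_{a'}(z)$.
The region in which a point would beat the encoder's point has volume $S\,p_a(\hat a)/p_{a'}(\hat a)$.
Given the encoder's point, the other points with its label form a Poisson process of intensity at most $2^{-\ell}$.
The error probability is therefore at most
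\[
2^{-\ell}\int\frac{p_a^2}{p_{a'}}=2^{-\ell}\exp\big(\|a-a'\|^2/h^2\big)\le\exp(-\Lambda).
\]
\qed

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
On the event in the lemma, every step that does not stop satisfies
\[
f(w^{(t+1)})-f(w^{(t)})\le-r\Big(\|\hat g^{(t)}\|-\frac\epsilon4\Big)+\frac{Lr^2}{2}\le-\frac{\epsilon^2}{32L}.
\]
There are at most $32T<N$ such steps.
The loop thus stops at a point with gradient norm at most $3\epsilon/4$.
The upload error is at most $\epsilon/(8L)$, and the projection does not increase it.
So $\|\nabla f(\hat w)\|\le7\epsilon/8$.

Every $w$ within $Nr$ of $w^{(0)}$ satisfies
\begin{equation}\label{eq:G}
\|\nabla f(w)\|\le\sqrt{2L\Delta}+LNr\le10T\epsilon .
\end{equation}
Hence $\E\|\nabla f(\hat w)\|^2\le(49/64+1/5)\epsilon^2\le\epsilon^2$.
By~\eqref{eq:net}, each worker sends $O(\lceil d/M\rceil\Lambda)$ bits. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
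All protocols follow a fixed schedule, padded after an early stop, and use fresh randomness at each step.
We will require $O(NM^2)$ events, each failing with conditional probability at most $\exp(-\Lambda)$ given the earlier ones.
For a large constant in $\Lambda$, the total failure probability is below $1/(500T^2)$.
By Lemma~\ref{lem:descent}, it remains to produce common $\epsilon/4$-accurate gradients and to count rounds.

\highlight{One step of Algorithm~\ref{alg}.}
For $P\in\{1,M\}$, set
\[
M'=\max\{1,\min\{P,\lfloor d/\Lambda\rfloor\}\},\qquad
n=\big\lceil1+C\sigma^2/\epsilon^2+\tau s\sqrt{q/P}\,\big\rceil.
\]
Then $d/M'\le d/P+2\Lambda$.
For a fixed vector $v$, each block of $Ov$ has norm at most $C\|v\|/\sqrt{M'}$ with probability at least $1-\exp(-\Lambda)$.
This is trivial for $M'=1$.
Otherwise it follows from concentration on the sphere, since the block has at most $2d/M'$ coordinates and $\Lambda\le d/M'$.

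Apply this to the errors in~\eqref{eq:local}, which are independent of $O$.
Every block of every $Og_m$ is then within $e/2$ of the same block of $O\nabla f(w^{(t)})$, where $e=C\sigma/\sqrt{nM'}$.
By Lemma~\ref{lem:code}, all workers obtain the same $\hat g^{(t)}$.
Before quantization, the assembled vector has error at most $e\sqrt{M'}/2\le\epsilon/8$, by the choice of $n$.
Quantization adds a $\mathcal N(0,h^2I_d)$ vector, whose norm is at most $\epsilon/8$ with probability at least $1-\exp(-\Lambda)$.
Each encoder sends
\[
\ell=O\Big(\frac{d+\Lambda}{M'}\cdot\frac{\sigma^2}{n\epsilon^2}+\Lambda\Big)=O\Big(\frac{d\tau s^2}{Pn}+\Lambda\Big)
\]
bits. Consequently,
\begin{equation}\label{eq:stepcost}
\frac{n\Lambda}{\tau}+\frac\ell b=O\Big(\Lambda\Big[\frac1\tau+\frac1b+s^2+s\sqrt{q/P}\Big]\Big).
\end{equation}

\highlight{The bound $K_2$.}
Take $P=1$.
Worker~1 first runs all steps, then sends its $N\ell$ bits, and then the others replay the steps.
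Its computation does not use their samples, so the outcome has the same law as in a step-by-step execution.
The three phases take $O(1+Nn\Lambda/\tau+N\ell/b)=O(\Lambda(1+K_2))$ rounds.

\highlight{The bound $K_1$ for $s^2\le q/M$.}
Take $P=M$ and exchange messages after each step.
Since $s^2\le s\sqrt{q/M}$, \eqref{eq:stepcost} shows that a step takes $O(\Lambda(1+s\sqrt{q/M}))$ rounds.

\highlight{The bound $K_1$ for $s^2>q/M$.}
Here the server can afford to estimate each gradient.
Let $V=\min\{M,\lceil s\sqrt{M/q}\,\rceil\}$.
Split the coordinates evenly into $\lfloor M/V\rfloor$ blocks and assign $V$ different workers to each block.
Each worker averages $n=\lceil48^2\sigma^2/(V\epsilon^2)\rceil$ gradients, applies a shared random orthogonal matrix, and sends its block to accuracy $\epsilon/(24\sqrt M)$.
In~\eqref{eq:net} we use the radius $10T\epsilon+\sigma\sqrt{12M}$.
By~\eqref{eq:G} and Chebyshev's inequality, the probability that some worker exceeds it is at most $1/12$.
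The server averages within blocks and rotates back.

A block of $k$ coordinates carries, in expectation, a fraction $k/d$ of the squared error of its group.
Before rounding, the mean squared error is thus at most $\sigma^2/(nV)\le(\epsilon/48)^2$.
The total error is at most $\epsilon/12$ with probability at least $2/3$.
After $O(\Lambda)$ repetitions, the selection rule gives an $\epsilon/4$-accurate gradient, which the server broadcasts.
A step takes
\[
O\big(\Lambda^2(1+s^2/V+qV/M)\big)=O\big(\Lambda^2(1+s^2/M+s\sqrt{q/M})\big)
\]
rounds.

\highlight{The bound $K_3$.}
Worker~1 uses~\eqref{eq:local} with $n=\lceil1+24^2\sigma^2/\epsilon^2\rceil$ and uploads alone.
Lemma~\ref{lem:descent} with one worker gives the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may take $w^{(0)}=0$.
For the first claim, let $f(w)=\frac L2\|w-v\|^2$ with exact gradients, where $v$ is uniform in the ball of radius $4\epsilon/L$.
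Success implies $\|\hat w-v\|\le2\epsilon/L$ with probability at least $3/4$.
For fixed random seeds there are at most $2^{KMb}$ outputs, so $2^{KMb-d}\ge3/4$.
Thus $KMb\ge d$.

In the rest of the proof, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over protocols.
We first show that short descriptions of independent vectors cannot be combined into a large correlation.
It is important that the bound does not grow with $M$.

\begin{Lemma}\label{lem:leak}
Fix $\beta>0$ and $D$.
Let $X=[X_1,\dots,X_M]\in\R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries.
In a deterministic protocol with a fixed schedule, party $l$ sees $X_l$ and writes at most $\beta d$ bits on a public board.
If $x$ is a function of the transcript and $\|x\|\le1$, then $\|X^\top x\|\le2\sqrt\beta$ with probability $1-o(1)$.
\end{Lemma}
\begin{proof}
Let each party also write the entries of $X_l^\top x$, clipped to $[-2,2]$ and rounded toward zero to multiples of $1/d$.
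Each now writes at most $B=\beta d+o(d)$ bits.
Let $\Pi$ be the extended transcript and $\bar X=\E[X\mid\Pi]$.
Each entry of $\bar X^\top x$ is at least as large in absolute value as the written entry.
No clipping occurs when $\|X\|_{\rm op}\le2$.
Hence $\|X^\top x\|\le\|\bar X\|_{\rm op}+o(1)$ with probability $1-o(1)$.

The inputs that produce a transcript $\pi$ form a product set $\prod_lA_l(\pi)$.
So the $X_l$ are independent given $\Pi$, and for $l\ne l'$,
\[
\E\|\bar X_l^\top\bar X_{l'}\|_F^2\le\E\|X_l^\top X_{l'}\|_F^2\le D^2/d.
\]
When the other inputs are fixed, at most $2^B$ transcripts occur as $X_l$ varies, and the corresponding sets $A_l$ partition its range.
Thus $A_l(\Pi)$ has Gaussian measure at least $2^{-B}/d$ with probability at least $1-1/d$.
A standard Gaussian vector $Z$ satisfies $\|\E[Z\mid A]\|^2\le2\ln(1/\Prob(A))$, by Jensen's inequality applied to its moment generating function.
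This gives $\|\bar X_l\|_F^2\le2\beta\ln2+o(1)$.
Combining the diagonal and off-diagonal blocks of $\bar X^\top\bar X$ yields $\|\bar X\|_{\rm op}^2\le2\beta\ln2+o(1)$ with probability $1-o(1)$.
\end{proof}

\highlight{Parameters.}
Let $\lambda=C_1\log(2qM)$, and suppose that
\begin{equation}\label{eq:contra}
1\le K\le\lambda^{-C_3}\min\{T,q,s\sqrt{qT}\}.
\end{equation}
The instance has $I=\lfloor T\lambda^{-C_2}\rfloor$ stages.
The absolute constants $C_1,C_2,C_3$ are chosen large, in this order.
Choose an integer $J$ such that the angles $\theta_j=\pi2^{j-J-1}$, $1\le j\le J$, satisfy
\begin{equation}\label{eq:theta}
\lambda\sqrt{K/q}\le\theta_1\le2\lambda\sqrt{K/q}.
\end{equation}
Then $2\le J\le\lambda$ and $\theta_J=\pi/2$.

Fix smooth scalar functions with the following properties.
\begin{itemize}
\item $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$. We set $\chi=1-\Psi$.
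\item $\Phi$ is nonnegative and nondecreasing, $\Phi'$ has compact support, and $\Phi'=1$ on $[-1,1]$.
\item $\phi$ is nonincreasing, $\phi'=-1$ on $(-\infty,-\frac12]\cup[\frac12,3]$, and $\phi'=0$ on $[-\frac14,\frac14]\cup[4,\infty)$.
\end{itemize}

\highlight{One stage.}
A stage has a scalar coordinate $z$ and coordinates $y=(u,a_1,\dots,a_M)\in(\R^J)^{M+1}$.
We call $a_m$ the private coordinates of worker $m$.
Let $R=C\sqrt J$ with $C$ large.
For $j\ge2$, define
\begin{align*}
\alpha_{m,j}^2&=(a_{m,j-1}^2+a_{m,j}^2)/\theta_j^2,\qquad
r_{m,j}=u_j\cos\theta_j+a_{m,j}\sin\theta_j,\\
\omega_{m,j}&=\Psi(64\alpha_{m,j}^2)\;\chi\Big(\frac{\alpha_{m,j}^2}{32R^2}\Big)\;\chi\Big(128\sum_{l\ne m}\alpha_{l,j}^2\Big),\\
\tilde u_j&=u_j+\sum_m\omega_{m,j}\,(r_{m,j}-u_j).
\end{align*}
Put $\tilde u_1=u_1$ and
\[
\Xi(y,z)=\Phi(\tilde u_1)+\sum_{j=2}^J\Psi(\tilde u_{j-1})\Phi(\tilde u_j)+\Psi(u_J)\Phi(z).
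\]
The side path of worker $m$ is the subspace
\[
E_m=\{y:\ (u_j,a_{m,j})\in\R\,(\cos\theta_j,\sin\theta_j)\text{ for all }j,\ \ a_l=0\text{ for }l\ne m\},
\]
with orthogonal projection $P_m$.
We need three properties on the ball $\|y\|\le3R$.

\emph{(P1) We have $0\le\Xi\le CJ$ and $|\partial_z\Xi|\le C$, and the gradient and Hessian of $\Xi$ have norm at most $\lambda^C$.}
For each $j$, at most one $\omega_{m,j}$ is nonzero.
Its gradient is $O(\theta_j^{-1})$ and its Hessian is $O(\theta_j^{-2})$, independently of $M$.
On its support $|a_{m,j}|\le6R\theta_j$, so the linear function $r_{m,j}-u_j$ has size $O(R\theta_j^2)$ and gradient $O(\theta_j)$.
The first two derivatives of $\tilde u_j$ are therefore $O(R)$, and (P1) follows.

\emph{(P2) On the set $\sum_{l\ne m}\|a_l\|^2<\theta_1^2/256$, the function $\Xi$ does not depend on $(a_l)_{l\ne m}$. On the set $\sum_l\|a_l\|^2<\theta_1^2/256$, we have $\tilde u=u$.}
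On the first set, $\omega_{l,j}=0$ for $l\ne m$, and the last factor of $\omega_{m,j}$ equals one.
On the second set all $\omega_{l,j}$ vanish.

\emph{(P3) If $y\in E_m$, then $\Xi(y,z)$ does not depend on $z$, and $\nabla_y\Xi$ is within $C\theta_1$ of $E_m$.}
Here $u_J=0$, so the last term of $\Xi$ vanishes near $y$.
Write $(u_j,a_{m,j})=r_j(\cos\theta_j,\sin\theta_j)$.
Then $\tilde u_j$ is $r_j$ times a number in $[0,1]$.
For $j\ge2$, the derivative of $\Xi$ with respect to $\tilde u_j$ can thus be nonzero only if $r_{j-1}>\frac12$ or $r_j>\frac12$.
In that case $\frac18<\frac1{2\pi}\le\alpha_{m,j}\le3R$, so $\tilde u_j=r_{m,j}$ near $y$, and $\nabla r_{m,j}\in E_m$.
The only other contribution is a bounded multiple of $\nabla u_1$, which is at distance $\sin\theta_1$ from $E_m$.

\highlight{The objective.}
For $z\in\R^I$, define the gates
\[
G_i(z)=\chi(z_i)\,\chi\Big(\sum_{l<i}(2-z_l)_+^2\Big).
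\]
Their gradients are bounded and Lipschitz with absolute constants.
If $G_i>0$, then $z_i<1$ and all later gates vanish.
So at most one gate is nonzero at any point, and a gate that is zero has zero gradient.
Set
\[
F(z,y_1,\dots,y_I)=\sum_{i=1}^I\big[A\phi(z_i)-G_i(z)\,\Xi(y_i,z_i)\big],
\]
where $A=O(J)$ exceeds by at least $3$ the size of every partial derivative of $\sum_iG_i\Xi$ in $z$.

Write $x=(x_A,x_B)\in\R^{d_A}\times\R^{d_B}$, where $d_A+d_B=d$ and $d_A,d_B\ge d/3$.
Let $U_A$ and $U_B$ have $I$ and $IJ(M+1)$ columns, with independent centered Gaussian entries of variances $1/d_A$ and $1/d_B$.
The event $\mathcal E$ that both Gram matrices are within $d^{-1/4}$ of the identity has probability $1-o(1)$.
Let $\varrho$ be a smooth radial map that is the identity on the unit ball, has norm at most $2$, and has first and second derivatives bounded by absolute constants.
Put $\varrho_R(x)=R\varrho(x/R)$ and $R_A=CA\sqrt I$ with $C$ large, and define
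\[
z=U_A^\top\varrho_{R_A}(x_A),\qquad(y_1,\dots,y_I)=U_B^\top\varrho_R(x_B),\qquad
\bar f(x)=F(z,y_1,\dots,y_I)+\tfrac14\|x\|^2 .
\]
On $\mathcal E$ we have $\|y_i\|\le3R$ and $\|\nabla_zF\|=O(A\sqrt I)$.
By (P1), the exclusiveness of the gates, and the chain rule, $\nabla\bar f$ is $\bar L$-Lipschitz with $\bar L=\lambda^C$.
Also $\bar f(0)-\inf\bar f=O(\lambda I)$.
For large $C_2$, the function
\[
f(w)=\frac{64\epsilon^2\bar L}{L}\,\bar f\Big(\frac{Lw}{8\epsilon\bar L}\Big)
\]
thus satisfies Assumptions~\ref{as:gap} and~\ref{as:smooth}.
Its gradient is $8\epsilon\nabla\bar f$, and we continue in the variable $x$.

\emph{(P4) On $\mathcal E$, if $|z_I|\le\frac14$ and the private coordinates of all workers together have norm less than $\theta_1/16$, then $\|\nabla\bar f(x)\|\ge\frac14$.}
By (P2), $\tilde u=u$ near this point, so $\|\nabla_yF\|=O(\sqrt J)$ with a constant independent of $R$.
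If $\|x_A\|\ge R_A$ or $\|x_B\|\ge R$, the quadratic term dominates and the claim holds.
Otherwise both radial maps are locally the identity.
Multiplying $\nabla\bar f$ by $U_A^\top$ and $U_B^\top$ then gives $\nabla F+(z,y)/2$ up to $o(1)$.
It suffices to find an entry of this vector that is at most $-\frac12$.

If some $z_l$ lies in $(-\infty,-\frac12]\cup[\frac12,3]$, its entry is at most $-3+\frac32$.
If not, let $i$ be the first index with $|z_i|<\frac12$.
All earlier $z_l$ exceed $3$, so $G_i=1$ locally.
If $u_J\ge1$ in stage $i$, the entry of $z_i$ is at most $-1+\frac14$.
Otherwise let $j$ be the first index with $u_j<1$ in that stage.
Its entry is at most $-\Phi'(u_j)+u_j/2\le-\frac12$.

\highlight{The oracle.}
Let $\bar f_m$ be obtained from $\bar f$ by replacing each $\Xi(y_i,z_i)$ with $\Xi(P_my_i,z_i)$, and put $e_m=\nabla\bar f-\nabla\bar f_m$.
By (P1) and (P3), there is an absolute constant $C_0$ such that, on $\mathcal E$ and for large $d$,
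\begin{equation}\label{eq:small}
G_i(z)>0\ \text{ and }\ \|y_i-P_my_i\|\le d^{-1/4}\quad\Longrightarrow\quad\|e_m(x)\|\le C_0\theta_1 .
\end{equation}
Each query has an independent coin $\xi\sim\mathrm{Bernoulli}(p_0)$, where $p_0=\min\{1,64C_0^2\theta_1^2\epsilon^2/\sigma^2\}$.
If $\|e_m(x)\|\le C_0\theta_1$, worker $m$ receives $\nabla\bar f_m(x)+\xi e_m(x)/p_0$.
Otherwise it receives $\nabla\bar f(x)$.
After multiplication by $8\epsilon$, this oracle satisfies Assumption~\ref{as:noise}.
We may assume that all $\tau$ queries are used in every round.
In the next two steps, we condition on the coins and on the protocol's random seeds.

\highlight{Private coordinates remain private.}
Consider an idealized run in which the answers to worker $m$ are computed with the other workers' private columns of $U_B$ set to zero.
Condition on all columns that are not private.
Each worker's remaining input is then its own private columns, as in Lemma~\ref{lem:leak}, with $\beta=3K/q$.
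The server's output is a function of the transcript.
So is a query of worker $m$, once we also condition on its own columns.

By Lemma~\ref{lem:leak} and a union bound, the following holds with probability $1-o(1)$.
At every query, the private coordinates of the other workers have norm at most
\[
4R\sqrt{3K/q}<\theta_1/16,
\]
and at the output the same bound holds for all private coordinates.
The strict inequality uses~\eqref{eq:theta}, $R=O(\sqrt\lambda)$, and a large $C_1$.
On this event and $\mathcal E$, (P2) and induction over the queries show that the real run equals the idealized one.

\highlight{Progress through the stages is slow.}
Give each worker a level, initially $1$.
Its level increases by one after each of its queries with $\xi=1$.
At the end of a round, all levels, including that of the server, are set to one plus their maximum.
The levels do not depend on $U_A$ or $U_B$.
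We say that worker $m$ at level $k$ \emph{knows} all columns of stages $i<k$ and the restriction of $U_B$ to $E_m$ in stage $k$.
Suppose that the final level $k_{\rm out}$ is at most $I$.

Call a query of worker $m$ at level $k$ \emph{regular} if $|z_i|\le d^{-1/4}$ for all $i\ge k$ and $\|y_k-P_my_k\|\le d^{-1/4}$.
At such a query, the terms $i>k$ of $F$ have zero gradient, $\phi'(z_k)=0$, and $G_k$ depends locally only on $z_1,\dots,z_{k-1}$.
If $G_k=0$, the answer depends only on stages $i<k$.
If $G_k>0$, then~\eqref{eq:small} applies.
For $\xi=0$ the answer is $\nabla\bar f_m(x)$, which uses only what the worker knows, by (P3).
For $\xi=1$ it uses only stages $i\le k$, which the worker knows at its new level.

Consider a second idealized run that returns these expressions at every query, regular or not.
By induction, each query in this run is a function of what the worker knows.
It is therefore independent of the remaining Gaussian components.
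Since the radial maps are bounded, all queries are regular with probability $1-o(1)$, and likewise the output has $|z_I|\le\frac14$.
On this event and $\mathcal E$, the real run equals the idealized one.

It remains to bound $k_{\rm out}$.
If $Y_m\sim\mathrm{Binomial}(\tau,p_0)$, then $\E\max_mY_m\le\ln\sum_m\E\exp(Y_m)\le\ln M+2\tau p_0$.
By~\eqref{eq:theta} and~\eqref{eq:contra}, for large $C_3$,
\[
\E k_{\rm out}\le1+K(1+\ln M+2\tau p_0)\le C\lambda K+\frac{C\lambda^2K^2}{qs^2}\le\frac I4 .
\]
Hence $k_{\rm out}\le I$ with probability at least $3/4$.

\highlight{Conclusion.}
With probability at least $3/4-o(1)$, the event $\mathcal E$ holds and the output satisfies the conditions of (P4).
For large $d$ we can therefore fix matrices in $\mathcal E$ for which $\|\nabla f(\hat w)\|\ge2\epsilon$ with probability at least $1/2$.
This violates~\eqref{eq:goal}, so~\eqref{eq:contra} is impossible. \qed

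\section{Proof of Theorem~\ref{thm:noniid}}\label{app:noniid}
Split the loop of Algorithm~\ref{alg} into at most $2N/k$ epochs of $k=\min\{N,\lfloor(q\vartheta^2)^{-1/3}\rfloor\}$ steps.
For small $c$, we have $k\ge1$ and $k\vartheta\le c^{1/6}\le1/100$.
Put $\gamma=k\vartheta\epsilon/4$.
We analyze the run in which all workers use the iterates of worker~1.
It agrees with the real run until the first decoding error.

\highlight{One epoch.}
Suppose that the epoch starts at $u$, and that the server has broadcast $\bar g$ with $\|\bar g-\n\nabla f(u)\|\le\epsilon/16$.
At an iterate $w$, worker $m$ uses
\[
g_m=\bar g+\nabla f_m(w)-\nabla f_m(u).
\]
Since $\|w-u\|\le kr$, every $g_m$ is within $\gamma$ of $\bar g+\nabla f(w)-\nabla f(u)$.
Worker~1 encodes with $e=2\gamma$, and the others replay the epoch as in the proof of $K_2$.
The common estimate has error at most $\epsilon/16+\gamma+\epsilon/8\le\epsilon/4$.
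The messages have $O(dk^3\vartheta^2+k\Lambda)$ bits in total.
Since $qk^3\vartheta^2\le1$, the epoch takes $O(1+k/\tau+k\Lambda/b)$ rounds.

\highlight{Maintaining $\bar g$.}
We track gradient differences as in~\cite{marina,permk}.
Every $H=\lfloor(100k\vartheta)^{-2}\rfloor$ epochs, starting with the first, all workers upload $\nabla f_m(u)$ in $O(q\Lambda)$ rounds.
The server resets $n=\lceil2\Lambda\rceil$ trackers to the average.
Since $q/H=O(qk^2\vartheta^2)=O(1)$, these resets cost $O(\Lambda(q+N/k))$ rounds in total.

When an epoch ends at $u^+$, each tracker is updated using its own uniformly random cyclic assignment of $M$ coordinate blocks to the workers.
Worker $m$ sends its block of $\nabla f_m(u^+)-\nabla f_m(u)$, and the server adds the assembled vector to the tracker.
All uploads have accuracy $\epsilon/(100(N+1)\sqrt M)$, so the accumulated rounding error is at most $\epsilon/100$.
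By~\eqref{eq:net} and $M\ge q$, the updates take $O(\Lambda^2)$ rounds per epoch.

Let $X_{j,i}$ be the error of tracker $j$, excluding rounding, $i\le H$ epochs after a reset.
Given the past and $u^+$, the increments of these errors are independent across $j$, have mean zero, and have second moment at most $\gamma^2$.
Therefore
\[
Z_i=\prod_{j=1}^n\Big(1+\frac{\|X_{j,i}\|^2+(H-i)\gamma^2}{H\gamma^2}\Big)
\]
is a supermartingale with $Z_0=2^n$.
If at least half of the trackers have $\|X_{j,i}\|^2\ge15H\gamma^2$, then $Z_i\ge4^n$.
This has probability at most $2^{-n}\le\exp(-\Lambda)$.
Otherwise, since $H\gamma^2\le(\epsilon/400)^2$, more than half of the trackers are within $\epsilon/50$ of $\nabla f(u^+)$.
The selection rule then gives the next $\bar g$, with error at most $3\epsilon/50<\epsilon/16$.

A union bound over the $O(NM)$ events used above verifies the hypothesis of Lemma~\ref{lem:descent}.
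Summing the costs and using $N/k=O(1+T(q\vartheta^2)^{1/3})$ completes the proof. \qed

\end{document}
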